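\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dm}{d_{\mathrm{mean}}}
\newcommand{\dpr}{d_{\mathrm{prob}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{Exact Discovery Boundaries for Correlated\\ Ultrahigh-Dimensional Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

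\begin{abstract}
Correlation helps in finding the few features that separate two classes, but the weakest signal at which such a feature can be found has been known only under independence \cite{CS}. Li et al.\ \cite{Li} proposed an upper bound for correlated features and left the exact discovery boundary open. We determine it. Suppose that a fraction $p^{-\beta}$ of the features have standardized mean difference $\sqrt{2r\log p}$, and that the precision matrix is well conditioned, with diagonal $\omega$ and about $p^{1-\gamma}$ nonzero entries per row, where $\beta+\gamma>1$. Under the criterion of \cite{Li} the boundary is $r=(\sqrt{2-\gamma}-\sqrt{2-\gamma-\beta})^2/\omega$. If the discovery must be correct with probability tending to one, it is $r=(1-\sqrt{1-\beta})^2/\omega$, and we also give the exact formula for unequal diagonals. A polynomial-time procedure attains the latter boundary for an unknown sparse covariance matrix whenever $\log p=o(n)$. On that boundary we find the limiting optimal probability of a correct discovery. Its best value over all precision matrices jumps at $\gamma=1/2,1/3,\ldots$
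\end{abstract}

\section{Introduction}

A genomic or imaging study may record a huge number $p$ of features on a modest number $n$ of subjects from two classes. When the informative features are rare and weak, they cannot all be recovered. A realistic goal is then to name a few features that can be trusted and followed up. The \emph{discovery boundary} is the smallest signal strength at which this is possible.

For independent features the answer is known. If a fraction $p^{-\beta}$ of the $z$-scores have mean $\sqrt{2r\log p}$, Cai and Sun \cite{CS} showed that the boundary is $r=(1-\sqrt{1-\beta})^2$, the curve that also governs the maximum test \cite{DJ}. Boundaries for classification and for multiple testing under independence are given in \cite{Jin} and \cite{ACR}.

For correlated features, sharp results concern other goals. Hall and Jin \cite{HJ} showed that transforming the data by means of the precision matrix $\bO$ strengthens sparse signals, and this idea underlies optimal global tests \cite{CLX} and classifiers \cite{FJY}. Minimax rates for sparse discriminant analysis appear in \cite{KL,CZ}. Ji and Jin \cite{JJ} and Li and Zhong \cite{LZ} studied the recovery of most of the nonzero coordinates. This needs $r>\beta/\Omega_{jj}$, a stronger signal than discovery does, and the upper and lower bounds of \cite{LZ} agree only when the diagonal of $\bO$ is asymptotically constant.

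The closest work is that of Li, Hong, Kang, He, Zhu and Li \cite{Li}. They emphasized that a feature with no mean difference still enters the Bayes rule if it is partially correlated with a feature that has one. They called such features marginally uninformative but jointly informative (MUJI) and counted them as true discoveries. For unit variances and at most $p^{1-\gamma}$ nonzero entries in each row of $\bO$, with $\gamma<\beta$, their discovery theorem states that the boundary is at most $(1-\sqrt{1-\gamma})^2$. They gave no lower bound and left the exact boundary open. Table \ref{tab:lit} summarizes these results.

In this paper we find the exact boundary under their criterion (Theorem \ref{thm:mean}). It is strictly below their bound when the features are sufficiently predictable from each other, and it shows that their bound does not hold for every precision matrix. Unlike in the independent case, a second and higher boundary applies if the discovery must be correct with high probability (Theorem \ref{thm:prob}). Both can be reached with an estimated covariance matrix (Theorem \ref{thm:unknown}). We then compute the optimal success probability on the second boundary (Theorem \ref{thm:window}) and the smallest size of a sure screening set (Theorem \ref{thm:screen}). The main difficulty is in the lower bounds: a feature is informative as soon as any one of polynomially many correlated neighbors carries a signal, so a rule may pool weak evidence over a whole neighborhood.

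Section 2 describes the model and the procedure, and Section 3 states the theorems. Section 4 evaluates the formulas in three examples. Section 5 discusses open questions, and the Appendix contains all proofs.

\begin{table}[htb]
\centering\small
\caption{Boundaries in rare and weak feature models}\label{tab:lit}
\begin{tabular}{llccc}
\hline
Reference & Goal & Correlated & MUJI features & Matching\\
 & & features? & in the target? & lower bound?\\
\hline
Hall and Jin \cite{HJ} & global test & yes & -- & yes\\
Li and Zhong \cite{LZ} & recover most signals & yes & no & constant diagonal\\
Cai and Sun \cite{CS} & discovery & no & no & yes\\
Li et al.\ \cite{Li} & discovery & yes & yes & no\\
This paper & discovery & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

\section{Covariance adjusted screening and discovery}

\subsection{Notation}
Limits are taken as $p\to\infty$, and ``with high probability'' means with probability tending to one. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, $\|\cdot\|$ for the Euclidean or operator norm, $\Id$ for the identity matrix, and $y_+=\max(y,0)$. For numbers $w_1,\ldots,w_p$, the $m$th largest is $w_{(m)}$. Given $\beta,\gamma\in(0,1)$, put
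\[
\Lambda=\sqrt{2\log p},\qquad \epsilon=p^{-\beta},\qquad D=p^{1-\gamma},\qquad \kappa=\beta+\gamma-1,
\]
so that $D\epsilon=p^{-\kappa}$. The function $g(x)=\sqrt x-\sqrt{x-\beta}$, $x\ge\beta$, is strictly decreasing, is less than $1$, and satisfies
\begin{equation}\label{eq:g}
g(x)^2+2g(x)\sqrt{x-\beta}=\beta .
\end{equation}

\subsection{Method}
We observe $n_1$ samples from $N(\bmu_1,\bS)$ and $n_2$ samples from $N(\bmu_2,\bS)$, where $n=n_1+n_2$ and $n_1\asymp n_2\to\infty$. Let $\bI=(I_1,\ldots,I_p)'$ have independent Bernoulli$(\epsilon)$ entries and let
\[
\sqrt{n_1n_2/n}\,(\bmu_2-\bmu_1)=\tau\bI,\qquad \tau=\sqrt{2r\log p},\quad r>0 .
\]
The overall mean $(n_1\bmu_1+n_2\bmu_2)/n$ is nonrandom; this convention is immaterial for translation invariant rules. The standardized difference of the sample means is
\begin{equation}\label{eq:Z}
\bZ=\sqrt{n_1n_2/n}\,(\bar{\mathbf X}_2-\bar{\mathbf X}_1)=\tau\bI+\bz,\qquad \bz\sim N(0,\bS),
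\end{equation}
with $\bz$ independent of $\bI$. The overall sample mean and the within-class residuals are independent of $(\bZ,\bI)$. The calibration \eqref{eq:Z} is the one used in \cite{CS} and in the proof of the discovery theorem of \cite{Li}.

Let $\bO=\bS^{-1}$, $\omega_j=\Omega_{jj}$ and $N_j=\{k:\Omega_{jk}\ne0\}$. We call the members of $S_{01}=\{k:I_k=1\}$ \emph{signals}. As in \cite{Li}, the informative set consists of the signals and their MUJI neighbors,
\[
S_0=\bigcup_{k\in S_{01}}N_k .
\]
It contains the support of the discriminant direction $\bO(\bmu_2-\bmu_1)$, and equals it unless some nonzero entries in a row of $\bO$ sum to exactly zero. A \emph{rule} is a possibly randomized function of the data that returns a feature $\hat\jmath$ or a set $\hat S$. Unless we say otherwise, it may depend on $\bS$, $\beta$ and $\tau$.

Let $R_{jk}=\Omega_{jk}/\sqrt{\omega_j\omega_k}$, $a_k=\tau\sqrt{\omega_k}$ and $\xi_k=(\bO\bz)_k/\sqrt{\omega_k}$, so that $\boldsymbol\xi\sim N(0,\bR)$. Define
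\begin{equation}\label{eq:TU}
U_k=\xi_k+a_kI_k,\qquad T_k=\frac{(\bO\bZ)_k}{\sqrt{\omega_k}}=U_k+\sum_{l\ne k}a_lR_{kl}I_l .
\end{equation}
Here $T_k$ is the innovated statistic of \cite{HJ,FJY}, and $U_k$ is what remains of it after the other signals are removed. The posterior probability of $\bI=\mathbf i$ is proportional to
\begin{equation}\label{eq:post}
\{\epsilon/(1-\epsilon)\}^{\sum_k i_k}\exp(\tau\mathbf i'\bO\bZ-\tau^2\mathbf i'\bO\mathbf i/2).
\end{equation}
Hence $q_k=P(I_k=1\mid \text{data},\,I_l,\ l\ne k)$ satisfies
\begin{equation}\label{eq:q}
\frac{q_k}{1-q_k}=\frac{\epsilon}{1-\epsilon}\exp(a_kU_k-a_k^2/2),\qquad Eq_k=\epsilon .
\end{equation}
Conditioning on all the other coordinates is a familiar device in lower bounds for Hamming loss \cite{JJ}. The next lemma extends it to whole neighborhoods.

\begin{lem}\label{lem:master}
Suppose that the eigenvalues of $\bS$ lie in $[1/M,M]$ and that $\max_j|N_j|\le D$. Let $c>0$, $b\ge p^{c-\kappa}$ and $C=5M^2/c$. Then all rules $\hat\jmath$ and $\hat S$ satisfy
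\begin{align}
P(\hat\jmath\in S_0)&\le P(q_k>b\text{ for some }k\in S_{01})+Cb+3p^{-3},\label{eq:m1}\\
E|\hat S\cap S_0|&\le D\sum_{k}P(I_k=1,\,q_k>b)+Cb\,E|\hat S|+3p^{-2}.\label{eq:m2}
\end{align}
\end{lem}

\textsc{Remark.} The trivial bound has $Db$ in place of $Cb$. The lemma says that pooling up to $p^{1-\gamma}$ neighbors gains only a constant factor, even for the best of the $p$ neighborhoods.

\subsection{Screening and validation steps}\label{sec:steps}
The following procedure does not use $\bS$, $\beta$, $\gamma$ or $r$. It has two positive integer tuning parameters, $s$ and $L$.

\medskip\noindent\emph{\underline{Screening step}}
\begin{enumerate}
\item Set aside $\lceil n_c/\sqrt{\log p}\rceil$ samples from class $c=1,2$. From the remaining samples compute the standardized mean difference $\bZ^{(1)}$ and the pooled within-class covariance matrix $\hat\bS$. Let $\bZ^{(2)}$ be the standardized mean difference of the samples set aside.
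\item Regress each feature $j$ on the others by forward selection. That is, for a set $A\not\ni j$, minimize $\bb'\hat\bS\bb$ over vectors supported on $A\cup\{j\}$ with $b_j=1$. Start from $A=\emptyset$ and repeatedly add the feature that lowers the minimum most. Let $Q_{j,i}$ and $\bb_{j,i}$ be the minimum and the minimizer after $i$ additions.
\item Let $i_j$ minimize $i(Q_{j,i}-Q_{j,i+1})$ over $sL\le i\le sL^2$. Set $\bv_j=\bb_{j,i_j}/\sqrt{Q_{j,i_j}}$, with entries $v_{jk}$.
\item Let $m_j$ be the rank of $v_{jj}$ among $v_{11},\ldots,v_{pp}$ in decreasing order, with ties broken by index. Let $J$ maximize the score
\[
\bv_j'\bZ^{(1)}-\sqrt{2\log m_j}.
\]
\end{enumerate}
\noindent\emph{\underline{Validation step}}
\begin{enumerate}
\item[5.] List the $\lceil\log p\rceil$ features $k$ with the largest $v_{Jk}$. Report the member $\hat\jmath$ of this list with the largest $Z^{(2)}_k$.
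\end{enumerate}

\textsc{Remark.} The stopping rule in step 3 makes the residuals of different features nearly uncorrelated, with no sparsity assumption. The penalty in step 4 is a weighted Bonferroni correction (cf.\ \cite{GRW}) that favors well predicted features. Step 5 separates a signal from its neighbors by sample splitting, in the spirit of \cite{WR}.

\section{Theoretical properties}

We use the following assumptions.

\medskip
\noindent(A1) The eigenvalues of $\bS$ lie in $[1/M,M]$ for a constant $M\ge1$.

\noindent(A2) $\max_j|N_j|\le p^{1-\gamma}$ and $\beta+\gamma>1$.

\noindent(A3) For each $x\in(0,1)$, $\omega_{(\lceil p^x\rceil)}$ has a limit $\omega(x)$, and $\omega(\cdot)$ is continuous at $\beta$.

\noindent(A4) There are constants $\omega,c_0>0$ and a set $H$ of $p-o(p)$ features such that $\max_j\omega_j\le\omega+o(1)$, $\min_{j\in H}\omega_j\ge\omega-o(1)$ and $\min_{j\in H}|N_j|\ge c_0p^{1-\gamma}$.
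\medskip

Assumptions (A1) and (A2) are taken from \cite{Li}. If $\beta+\gamma<1$, a feature with $p^{1-\gamma}$ neighbors is informative with high probability, and discovery is trivial. Assumption (A3) is mild: by Helly's theorem, every sequence satisfying (A1) has a subsequence on which it holds for all but countably many $\beta$. Assumption (A4) describes the homogeneous case and implies (A3) with $\omega(\cdot)\equiv\omega$. When $\Sigma_{jj}=1$, the number $1-1/\omega_j$ is the squared multiple correlation of feature $j$ with the others, so $\omega_j\ge1$.

\begin{definition}
A rule $\hat S$ achieves \emph{discovery in mean} if
\begin{itemize}
\item[] (C1) $E|\hat S\setminus S_0|/E|\hat S|\to0$, and
\item[] (C2) $P(|\hat S|\ge1)\to1$.
\end{itemize}
It achieves \emph{discovery in probability} if (C2) holds and $|\hat S\setminus S_0|/\max(|\hat S|,1)\to0$ in probability.
\end{definition}

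Conditions (C1) and (C2) are the criterion of \cite{CS,Li}. Our first theorem answers the question left open in \cite{Li}.

\begin{theorem}\label{thm:mean}
\textbf{(Exact Discovery Boundary)} Assume (A1), (A2) and (A4), and let
\[
\dm=\frac{\bigl(\sqrt{2-\gamma}-\sqrt{2-\gamma-\beta}\bigr)^2}{\omega}.
\]
\begin{itemize}
\item[] (T\ref{thm:mean}.1) If $r>\dm$, some rule satisfies (C1) and (C2).
\item[] (T\ref{thm:mean}.2) If $r<\dm$, every rule that satisfies (C2) has $E|\hat S\setminus S_0|/E|\hat S|\to1$.
\end{itemize}
\end{theorem}

\textsc{Remark.} For unit variances, $\dm$ is always strictly below the boundary of \cite{CS}. It is strictly below the bound $(1-\sqrt{1-\gamma})^2$ of \cite{Li} exactly when $\sqrt\omega>g(2-\gamma)/(1-\sqrt{1-\gamma})$. When the reverse strict inequality holds, (T\ref{thm:mean}.2) shows that no rule attains that bound. Both cases occur in Example 1. The argument in \cite{Li} credits the neighbors of a selected signal as true positives, but does not charge for all the neighbors of a falsely selected feature.

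\medskip
To study discovery in probability, let
\[
V_p=\sup_{\hat\jmath}P(\hat\jmath\in S_0).
\]
Drawing $\hat\jmath$ uniformly from $\hat S$ shows that $E\{|\hat S\cap S_0|/\max(|\hat S|,1)\}\le V_p$. Thus discovery in probability is possible if and only if $V_p\to1$.

\begin{theorem}\label{thm:prob}
\textbf{(Boundary for Discovery in Probability)} Assume (A1)--(A3), and let
\[
\dpr=\inf_{\beta<x<1}\frac{(\sqrt x-\sqrt{x-\beta})^2}{\omega(x)} .
\]
\begin{itemize}
\item[] (T\ref{thm:prob}.1) If $r>\dpr$, some rule has $P(\hat\jmath\in S_{01})\to1$. In particular $V_p\to1$.
\item[] (T\ref{thm:prob}.2) If $r<\dpr$, then $V_p\to0$.
\end{itemize}
Under (A4), $\dpr=(1-\sqrt{1-\beta})^2/\omega$.
\end{theorem}

This boundary is the same for the targets $S_{01}$ and $S_0$, although the second can be larger by a factor $p^{1-\gamma}$. It depends on $\bO$ only through its diagonal. The theorem also clarifies the meaning of (C1). For $\dm<r<\dpr$, that condition can be met only by a rule that is usually wrong and, on a rare event, right about many features at once.

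We next remove the knowledge of $\bS$. Let
\[
\omega_j^{[s]}=\Bigl\{\min_{|A|\le s,\ j\notin A}\mathrm{Var}(\zeta_j\mid \zeta_k,\,k\in A)\Bigr\}^{-1}\in[1/\Sigma_{jj},\,\omega_j]
\]
be the precision with which feature $j$ can be predicted from $s$ others. The tuning parameters are subject to the following condition.

\medskip
\noindent(A5) $L\to\infty$, $sL^2\log p=o(n)$, and $sL^2\le p^{c}$ for some constant $c<\beta$.

\begin{theorem}\label{thm:unknown}
\textbf{(Unknown Covariance)} Assume (A1) and (A5), and let $\hat\jmath$ be the output of steps 1--5.
\begin{itemize}
\item[] (T\ref{thm:unknown}.1) If $r\liminf\omega^{[s]}_{(\lceil p^x\rceil)}>g(x)^2$ for some $x\in(\beta,1)$, then $P(\hat\jmath\in S_{01})\to1$.
\item[] (T\ref{thm:unknown}.2) Suppose either that $s\ge\max_j|N_j|$, or that $s\to\infty$ and $\max_j\sum_k|\Sigma_{jk}|^h=O(1)$ for some $0<h<1$. Then, under (A3), $P(\hat\jmath\in S_{01})\to1$ for every $r>\dpr$.
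\item[] (T\ref{thm:unknown}.3) Suppose in addition that (A2) and (A4) hold, and that the sets $N_j$ are known or can be recovered from $\hat\bS$ with probability $1-O(1/p)$. If $r>\dm$, then (C1) and (C2) hold either for $\{\hat\jmath\}$ or, with a threshold $t$ determined by the model constants, for
\begin{equation}\label{eq:expand}
\hat S=\{1\}\cup\bigcup\{N_k:\bv_k'\bZ^{(1)}>t\}.
\end{equation}
\end{itemize}
\end{theorem}

\textsc{Remark.} Part (T\ref{thm:unknown}.1) needs no sparsity of $\bS$ or $\bO$. The second alternative in (T\ref{thm:unknown}.2) is the covariance class of \cite{BL}, which is assumed in \cite{Li}. For this class the choice $s=L=\lceil\min(n/\log p,\log p)^{1/4}\rceil$ works whenever $\log p=o(n)$. Feature 1 is included in \eqref{eq:expand} only to satisfy (C2).

\medskip
The MUJI features do not move $\dpr$, but they do matter on the boundary itself. Let $\pi_p(K)$ be the probability that a uniformly chosen set of $K$ features is contained in some $N_j$. For $\lambda>0$ define
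\[
\Psi_K(\lambda)=1-\int_0^\infty \exp\bigl(-\lambda y^{\sqrt{1-\beta}}\bigr)\frac{y^{K-1}e^{-y}}{(K-1)!}\,dy ,
\]
which is strictly increasing in $K$.

\begin{theorem}\label{thm:window}
\textbf{(Optimal Success Probability on the Boundary)} Assume (A1), (A2) and $\omega_j=\omega$ for all $j$. Fix $\lambda>0$ and let $\tau$ be given by
\[
\tau\sqrt\omega=\bar\Phi^{-1}(1/p)-\bar\Phi^{-1}(\lambda p^{\beta-1}).
\]
\begin{itemize}
\item[] (T\ref{thm:window}.1) If $\pi_p(K)\to1$, then $\liminf V_p\ge\Psi_K(\lambda)$.
\item[] (T\ref{thm:window}.2) If $\pi_p(K+1)\to0$, then $\limsup V_p\le\Psi_K(\lambda)$.
\item[] (T\ref{thm:window}.3) Every limit point of $V_p$ lies in $[\Psi_1(\lambda),\Psi_{\lfloor1/\gamma\rfloor}(\lambda)]$. The lower end is the limit whenever $\bO$ is block diagonal with blocks of size at most $D$. If $1/\gamma$ is not an integer, the upper end is the limit for some sequence $\bO$.
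\end{itemize}
\end{theorem}

The optimal rule reports a common neighbor of the $K$ features with the largest $T_k$. For $\gamma>1/2$ the limit is $\Psi_1(\lambda)$ for every $\bO$. The best attainable limit then increases each time $\gamma$ falls below one of $1/2,1/3,\ldots$

Lemma \ref{lem:master} also gives a sharp form of the sure screening and false positive control properties studied in \cite{Li}.

\begin{theorem}\label{thm:screen}
\textbf{(Minimum Size for Sure Screening)} Assume (A1), (A2) and (A4), and let $\nu=\min\{1,\ 2-\gamma-\min(r\omega,\beta)\}$.
\begin{itemize}
\item[] (T\ref{thm:screen}.1) Some rule has $E|\hat S|\le p^{\nu+o(1)}$ and $E|\hat S\cap S_0|/E|S_0|\to1$.
\item[] (T\ref{thm:screen}.2) If $E|\hat S|\le p^{\nu-c}$ for a constant $c>0$, then $E|\hat S\cap S_0|/E|S_0|\to0$.
\end{itemize}
\end{theorem}

Finally, some spectral condition is necessary in Theorem \ref{thm:prob}. The last theorem says exactly how far the boundary can fall without one.

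\begin{theorem}\label{thm:nospec}
\textbf{(Arbitrary Spectrum)} Assume (A2) and let $d_0=(\sqrt\gamma-\sqrt{1-\beta})^2/\omega$. If $r<d_0$, then $V_p\to0$ for every sequence $\bO$ with $\max_j\omega_j\le\omega$. There is such a sequence for which $V_p\to1$ whenever $r>d_0$.
\end{theorem}

\section{Numerical illustrations}

The numbers in this section are evaluations of the formulas above, not simulation results.

\medskip
\noindent\emph{Example 1 (Moving Average Blocks)}: let $\bS$ be block diagonal with blocks of size $\lfloor D\rfloor$, the last possibly smaller. Each block is tridiagonal, with unit diagonal and off-diagonal entries $\rho\in(0,1/2)$. The inverse of a block has no zero entry. Its diagonal is at most $\omega=(1-4\rho^2)^{-1/2}$, the value for the doubly infinite sequence, and tends to $\omega$ away from the ends of the block. So (A1) and (A4) hold, as does (A2) if $\beta+\gamma>1$. The matrix $\bS$ is sparse, and thresholding $\hat\bS$ as in \cite{Li} recovers the blocks. By Theorem \ref{thm:unknown}, both boundaries are attained with $\bS$ unknown when $\log p=o(n)$. In the last three rows of Table \ref{tab:ex}, $\dm$ is below the bound of \cite{Li}. The first row is a counterexample to that bound.

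\begin{table}[htb]
\centering
\caption{Discovery boundaries in Example 1 with $\beta=0.9$}\label{tab:ex}
\begin{tabular}{ccccccc}
\hline\hline
$\gamma$ & $\rho$ & $\omega$ & Independent \cite{CS} & Bound in \cite{Li} & $\dm$ & $\dpr$\\
\hline
0.50 & 0.30 & 1.25 & 0.468 & 0.086 & 0.162 & 0.374\\
0.50 & 0.48 & 3.57 & 0.468 & 0.086 & 0.057 & 0.131\\
0.85 & 0.30 & 1.25 & 0.468 & 0.375 & 0.262 & 0.374\\
0.85 & 0.48 & 3.57 & 0.468 & 0.375 & 0.092 & 0.131\\
\hline\hline
\end{tabular}
\end{table}

\noindent\emph{Example 2 (A Small Correlated Module)}: let $p^{3/4}$ features have $\omega_j=2$, let the rest have $\omega_j=1$, and take $\beta=1/2$. The largest and smallest diagonal entries only place the boundary in $[0.043,0.086]$. Theorem \ref{thm:prob} gives $\dpr=g(3/4)^2/2=0.067$. A vanishing fraction of the features determines the answer.

\medskip
\noindent\emph{Example 3 (On the Boundary)}: take $\beta=3/4$ and $\lambda=1$. For block diagonal matrices $V_p\to0.546$. The best limits over all precision matrices are $0.546$, $0.705$ and $0.787$ for $\gamma=0.6$, $0.4$ and $0.3$.

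\section{Discussion}

Correlation affects discovery in two ways. Predicting a feature from the others reduces its noise, which lowers both boundaries by the factor $\omega$. Large neighborhoods enlarge the target. For well conditioned matrices this lowers the boundary in mean, but it changes the chance of a correct discovery only on the boundary in probability.

Several questions remain. When $\omega_j^{[s]}$ stays away from $\omega_j$ for every feasible $s$, we have not shown that (T\ref{thm:unknown}.1) is optimal among rules that do not know $\bS$. The rules in Theorems \ref{thm:window}--\ref{thm:nospec} use $\bO$. We have treated signals of a common size and a common covariance matrix, so the mixtures in \cite{CS} with unequal null and non-null variances are not covered. We have also not studied the misclassification rate after screening.

\appendix
\section{Proofs of the main results}

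We use throughout that $\bar\Phi(t)\le e^{-t_+^2/2}$ for all $t$, and that $\bar\Phi(t)\sim\phi(t)/t$ as $t\to\infty$. We also use three published results.

\begin{itemize}
\item[(F1)] \cite[Theorem 1(i)]{CDP}. If $\boldsymbol\xi$ is centered Gaussian with unit variances and covariance matrix at most $B\,\Id$, then $E\prod_kh_k(\xi_k)\le\prod_k\{Eh_k(\xi_k)^B\}^{1/B}$ for all measurable $h_k\ge0$.
\item[(F2)] \cite[Theorem 2]{AGG}. Let $(X_\iota)$ be finitely many indicators, with $X_\iota$ independent of the family of those outside a set $B_\iota\ni\iota$. The total variation distance between $(X_\iota)$ and independent Poisson variables with the same means is at most $4(b_1+b_2)$, where $b_1=\sum_\iota\sum_{\iota'\in B_\iota}EX_\iota EX_{\iota'}$ and $b_2=\sum_\iota\sum_{\iota'\in B_\iota\setminus\{\iota\}}EX_\iota X_{\iota'}$.
\item[(F3)] \cite[Theorem II.13]{DS}. For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
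\end{itemize}
Under (A1) the eigenvalues of $\bR$ lie in $[M^{-2},M^2]$. Therefore
\begin{equation}\label{eq:R}
|R_{kl}|\le1-M^{-2}\quad(k\ne l),\qquad \sum_lR_{kl}^2\le M^4 .
\end{equation}

\begin{lem}\label{lem:conc}
Assume (A1). Let $f_k=f_k(\xi_k,I_k)$ take values in $[0,b]$, and suppose that $\sum_{k\in N_j}Ef_k\le bp^{-c}$ for all $j$, where $c>0$. Then
\[
P\Bigl(\max_j\sum_{k\in N_j}f_k>5M^2b/c\Bigr)\le3p^{-4}.
\]
\end{lem}

\begin{proof}
We may take $b=1$. Let $B=M^2$ and $\theta=c\log p/B$. Integrate out the independent $I_k$, apply (F1), and then use Jensen's inequality. Since $e^{B\theta f}\le1+p^cf$ for $f\in[0,1]$, we get
\[
E\exp\Bigl(\theta\sum_{k\in N_j}f_k\Bigr)\le\prod_{k\in N_j}\bigl(Ee^{B\theta f_k}\bigr)^{1/B}\le\exp\Bigl(\frac{p^c}{B}\sum_{k\in N_j}Ef_k\Bigr)\le e .
\]
Markov's inequality gives the bound $ep^{-5}$ for each $j$, and we sum over $j$.
\end{proof}

\pf{Lemma \ref{lem:master}}
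Let $W_j=\sum_{k\in N_j}q_k\one\{q_k\le b\}$. If $j\in S_0$, then $N_j$ contains a signal $k$, and either $q_k>b$ or $q_k\le b$. Conditioning on the data and $(I_l)_{l\ne k}$ in the $k$th term gives, for any event $G$ determined by the rule,
\begin{equation}\label{eq:tower}
E\Bigl[\one_G\sum_{k\in N_j}I_k\one\{q_k\le b\}\Bigr]=E[\one_GW_j].
\end{equation}
Take $G=\{\hat\jmath=j\}$ and sum over $j$. This gives
\begin{equation}\label{eq:basic}
P(\hat\jmath\in S_0)\le P(q_k>b\text{ for some }k\in S_{01})+EW_{\hat\jmath}.
\end{equation}
Each signal belongs to at most $D$ neighborhoods, so the choice $G=\{j\in\hat S\}$ gives
\[
E|\hat S\cap S_0|\le D\sum_kP(I_k=1,q_k>b)+E\sum_{j\in\hat S}W_j.
\]
By \eqref{eq:q}, $q_k$ is a function of $(\xi_k,I_k)$ and $EW_j\le D\epsilon\le bp^{-c}$. Lemma \ref{lem:conc} shows that $\max_jW_j\le Cb$ outside an event of probability $3p^{-4}$. Since $W_j\le p$ always, both claims follow. \qed

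\medskip
The lower bounds use the following consequence of \eqref{eq:g} and \eqref{eq:q}. Let $0<\vartheta<1$, $\eta=(1-\vartheta)\beta/4$ and $x\ge\beta$. If
\begin{equation}\label{eq:cond}
I_k=1,\qquad a_k\le\vartheta g(x)\Lambda,\qquad \xi_k\le(\sqrt{x-\beta}+\eta)\Lambda,
\end{equation}
then, for large $p$,
\begin{equation}\label{eq:small}
q_k\le2\epsilon\exp(a_k\xi_k+a_k^2/2)\le2p^{-\beta+\vartheta\beta+2\eta}\le b_\vartheta,\qquad b_\vartheta:=\max(2p^{-2\eta},p^{-\kappa/2}).
\end{equation}
Under (A2), $b_\vartheta\to0$, and Lemma \ref{lem:master} applies to $b=b_\vartheta$ with $c=\kappa/2$.

For the upper bounds we treat known and estimated covariances together. Call nonrandom vectors $\bv_1,\ldots,\bv_p$ \emph{admissible} if the following hold uniformly in $j$ and $k$.
\begin{itemize}
\item[(V1)] $v_{jj}>0$, and $\bv_j$ has at most $p^{\beta'}$ nonzero entries, for a constant $\beta'<\beta$.
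\item[(V2)] $\bv_j'\bS\bv_j=1+o(1)$.
\item[(V3)] $\bv_j'\bS\bv_k=o(1)$ whenever $v_{jk}=v_{kj}=0$.
\end{itemize}
Call them \emph{efficient} if also $v_{jj}^2\ge\omega_j-o(1)$. Under (A2), the vectors $\bv_j^*=\bO_{\cdot j}/\sqrt{\omega_j}$ are efficient and ${\bv_j^*}'\bZ=T_j$. Under (A1), every efficient family satisfies
\begin{equation}\label{eq:close}
\|\bv_j-\bv_j^*\|^2\le M(\bv_j-\bv_j^*)'\bS(\bv_j-\bv_j^*)=M\bigl(\bv_j'\bS\bv_j+1-2v_{jj}/\sqrt{\omega_j}\bigr)=o(1).
\end{equation}

Let $F_k$ be the event that the support of $\bv_k$ contains a signal other than $k$. Call a signal $k$ \emph{isolated} if $F_k$ fails. A fixed set $A$ contains on average at most $|A|\epsilon\,p^{\beta'-\beta}$ signals that are not isolated. Hence, if $|A|\epsilon\to\infty$,
\begin{equation}\label{eq:iso}
P(A\text{ contains at least }|A|\epsilon/2\text{ isolated signals})\to1 .
\end{equation}
Any two isolated signals $j$ and $k$ have $v_{jk}=v_{kj}=0$, so (V3) applies to them.

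\begin{lem}\label{lem:ach}
Assume (A1). Run steps 4 and 5 with admissible vectors, and put $w_j=v_{jj}^2$. If $r\liminf w_{(\lceil p^x\rceil)}>g(x)^2$ for some $x\in(\beta,1)$, then $P(\hat\jmath\in S_{01})\to1$.
\end{lem}

\begin{proof}
Write $\bZ^{(i)}=\tau_i\bI+\bz^{(i)}$, where $\bz^{(1)}$ and $\bz^{(2)}$ are independent $N(0,\bS)$ vectors, $\tau_1\sim\tau$ and $\tau_2\ge\tau(\log p)^{-1/4}$.

We first show that some score is large. By \eqref{eq:iso}, with high probability there are at least $p^{x-\beta}/2$ isolated signals with $m_j\le\lceil p^x\rceil$. Given $\bI$, their noise terms $\bv_j'\bz^{(1)}$ have variances $1+o(1)$ and covariances $o(1)$. By the Sudakov--Fernique inequality and Gaussian concentration, the largest of these terms exceeds $(\sqrt{x-\beta}-o(1))\Lambda$ with high probability. The corresponding score is at least
\[
\Bigl\{\sqrt{rw_{(\lceil p^x\rceil)}}+\sqrt{x-\beta}-\sqrt x-o(1)\Bigr\}\Lambda\ge c_1\Lambda
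\]
for a constant $c_1>0$.

Noise alone cannot produce such a score. With $\sigma^2=\max_j\bv_j'\bS\bv_j=1+o(1)$,
\[
P\Bigl(\bv_j'\bz^{(1)}>\sigma(\sqrt{2\log m_j}+\sqrt\Lambda)\text{ for some }j\Bigr)\le e^{-\Lambda/2}\sum_{m=1}^p\frac1m\to0 .
\]
So with high probability $\tau_1\bv_J'\bI\ge(c_1-o(1))\Lambda$, and thus $\bv_J'\bI\ge c_2$ for a constant $c_2>0$.

Fix an integer $B>1/(\beta-\beta')$. The probability that some support contains $B$ or more signals is at most $p^{1-B(\beta-\beta')}\to0$. Hence, with high probability, some signal $k$ has $v_{Jk}\ge c_2/B$. Since $\|\bv_J\|^2\le2M$, only a bounded number of entries are this large, and $k$ is on the list in step 5. The list is independent of $\bz^{(2)}$, so the largest $|\zeta_l^{(2)}|$ on it is $O_P(\sqrt{\log\log p})=o_P(\tau_2)$. Step 5 therefore returns a signal with high probability.
\end{proof}

The next lemma shows that, at the critical strength, neighboring signals account for a negligible share of the exceedances.

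\begin{lem}\label{lem:int}
Assume (A1) and let the vectors $\bv_k$ be efficient. Fix $x\ge1$, and suppose that $\max_ka_k\le(g(x)+o(1))\Lambda$ and $t\ge(\sqrt x-o(1))\Lambda$. There is $\eta>0$, depending only on $x,\beta,\beta'$ and $M$, such that for large $p$
\[
\max_kP(\bv_k'\bZ>t,\ F_k)\le p^{-x-\eta}.
\]
\end{lem}

\begin{proof}
Put $u=g(x)$, $\varrho=1-M^{-2}/2$, $\kappa'=\beta-\beta'$ and $\eta_0=\kappa'/(4\sqrt x)$. Write $\bv_k'\bZ=\bv_k'\bz+\Lambda\sum_lc_lI_l$ with $c_l=\tau v_{kl}/\Lambda$. By \eqref{eq:R} and \eqref{eq:close}, we have $c_k\le u+o(1)$, $c_l\le\varrho u$ for $l\ne k$, and $\sum_lc_l^2=O(1)$.

Among the indices $l\ne k$ in the support of $\bv_k$, call $l$ strong if $c_l>\eta_0$ and weak otherwise. The number of strong indices is bounded. The probability that $I_k=i_0$ and that exactly $i_1$ strong and $i_2$ weak indices are signals is $O(p^{-\beta(i_0+i_1)-\kappa'i_2})$. Given such a configuration, the probability that $\bv_k'\bZ>t$ is at most
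\[
p^{-\{\sqrt x-u(i_0+\varrho i_1)-\eta_0i_2\}_+^2+o(1)},
\]
uniformly in the configuration. For $y\le\sqrt x$ we have $(y-\eta_0i_2)_+^2\ge y_+^2-\kappa'i_2/2$. So the joint probability is at most $p^{-\chi+o(1)}$, where
\[
\chi=\beta(i_0+i_1)+\{\sqrt x-u(i_0+\varrho i_1)\}_+^2+\kappa'i_2/2 .
\]
The function $\psi(m)=\beta m+(\sqrt x-um)_+^2$ is convex, is strictly convex on $[0,1]$, and has $\psi(0)=\psi(1)=x$. Hence $\psi(m)\ge\psi(2)>x$ for $m\ge2$. The first two terms of $\chi$ add up to at least $\psi(i_0+i_1)\ge x$. On $F_k$ we have $i_1+i_2\ge1$, so one of three cases occurs:
\begin{itemize}
\item $i_2\ge1$, and then $\chi\ge x+\kappa'i_2/2$;
\item $i_2=0$ and $i_0+i_1\ge2$, and then $\chi\ge\psi(2)>x$;
\item $(i_0,i_1,i_2)=(0,1,0)$, and then $\chi=\beta+(\sqrt x-\varrho u)^2>x$.
\end{itemize}
There are boundedly many pairs $(i_0,i_1)$, and the sum over $i_2$ is geometric. The lemma follows.
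\end{proof}

\pf{Theorem \ref{thm:mean}}
\emph{Lower bound.} Let $r<\dm$ and $x=2-\gamma$. There is $\vartheta<1$ such that $a_k\le\vartheta g(x)\Lambda$ for all $k$ and large $p$. Since $Dp\epsilon=p^{x-\beta}$, \eqref{eq:small} gives
\[
D\sum_kP(I_k=1,q_k>b_\vartheta)\le p^{x-\beta}\,\bar\Phi\bigl((\sqrt{x-\beta}+\eta)\Lambda\bigr)\le p^{-\eta^2}.
\]
By \eqref{eq:m2}, $E|\hat S\cap S_0|\le o(1)(1+E|\hat S|)$. Condition (C2) gives $E|\hat S|\ge1-o(1)$, which proves (T\ref{thm:mean}.2).

\emph{Upper bound.} Let $u=\sqrt{r\omega}>g(2-\gamma)$, and take any efficient family, for example $(\bv_k^*)$. If $u>g(1)$, Lemma \ref{lem:ach} applies with $x$ close to $1$, and $\{\hat\jmath\}$ satisfies (C1) and (C2).

Otherwise $u=g(x)$ for some $x\in[1,2-\gamma)$. Take $\eta$ from Lemma \ref{lem:int}, and choose $x_1$ with $x<x_1<\min(x+\eta,2-\gamma)$. Put
\[
t=\sqrt{x_1}\Lambda,\qquad z=\beta+(\sqrt{x_1}-u)^2,\qquad \hat S=\{1\}\cup\bigcup\{N_k:\bv_k'\bZ>t\}.
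\]
Because $\beta+(\sqrt x-u)^2=x$, we have $z>x\ge1$ and $z-x_1=-2u(\sqrt{x_1}-\sqrt x)<0$. Condition (C2) is automatic. The neighborhood of a signal contains no false discovery. If $I_k=0$ and $F_k$ fails, then $\bv_k'\bZ=\bv_k'\bz$. Hence, by Lemma \ref{lem:int},
\begin{equation}\label{eq:FP}
E|\hat S\setminus S_0|\le1+Dp\,(p^{-x_1+o(1)}+p^{-x-\eta})= p^{2-\gamma-x_1+o(1)}.
\end{equation}
By \eqref{eq:iso}, with high probability $H$ contains $\lceil p\epsilon/4\rceil$ isolated signals. Condition on such an $\bI$ and fix that many of them. Each has $\bv_k'\bZ>t$ with probability $p^{\beta-z+o(1)}$. By (V3), applied to the sum of the two noise terms, each pair does so with probability at most $p^{2(\beta-z)+o(1)}$. By Bonferroni's inequality, at least one does so with probability at least $p^{1-z+o(1)}-p^{2(1-z)+o(1)}=p^{1-z+o(1)}$. On that event $|\hat S|\ge c_0D$, so
\[
E|\hat S|\ge p^{2-\gamma-z+o(1)} .
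\]
As $z<x_1$, comparison with \eqref{eq:FP} gives (C1). \qed

\pf{Theorem \ref{thm:prob}}
Part (T\ref{thm:prob}.1) is Lemma \ref{lem:ach} with $\bv_j=\bv_j^*$.

Let $r<\dpr$, and choose $\vartheta$ with $r/\dpr<\vartheta^2<1$. Let $m_k$ be the rank of $\omega_k$ in decreasing order, and set $x_k=\max(\beta,\log m_k/\log p)$. We claim that, for large $p$,
\begin{equation}\label{eq:claim}
r\omega_k\le\vartheta^2g(x_k)^2\quad\text{whenever }m_k\ge p^\beta/\log p .
\end{equation}
If not, there is a subsequence of violating features along which $\log m_k/\log p\to x\in[\beta,1]$. Along it, $\limsup\omega_k\le\omega(x')$ for every $x'<x$, so $r\omega(x-)\ge\vartheta^2g(x)^2$. On the other hand $\omega(x-)\le g(x)^2/\dpr$. For $x>\beta$ this follows from the definition of $\dpr$, and for $x=\beta$ we also use the continuity in (A3). Thus $r\ge\vartheta^2\dpr$, a contradiction.

The probability that some signal has $m_k<p^\beta/\log p$ is at most $1/\log p$. The probability that some signal has $\xi_k>(\sqrt{x_k-\beta}+\eta)\Lambda$ is at most
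\[
\sum_k\epsilon\,p^{-(x_k-\beta)-\eta^2}\le p^{-\eta^2}\sum_k\frac1{m_k}\to0 .
\]
Together with \eqref{eq:claim}, this shows that with high probability every signal satisfies \eqref{eq:cond} with $x=x_k$, and so has $q_k\le b_\vartheta$. Now \eqref{eq:m1} gives $V_p\to0$. \qed

\pf{Theorem \ref{thm:unknown}}
Write $Q(\bb)=\bb'\hat\bS\bb$ and $m=3sL^2$. The matrix $\hat\bS$ is a normalized Wishart matrix with $n(1-o(1))$ degrees of freedom, independent of $(\bI,\bZ^{(1)},\bZ^{(2)})$. Apply (F3) with $t^2=2(m+1)\log p$ to each of the at most $p^m$ sets of $m$ features. By (A5), there is a nonrandom $e_p\to0$ such that the event
\[
\mathcal A=\{|Q(\bb)-\bb'\bS\bb|\le e_p\,\bb'\bS\bb\text{ for all }\bb\text{ with at most }m\text{ nonzero entries}\}
\]
has probability at least $1-2/p$. We work on $\mathcal A$, where $\|\bb\|^2/(2M)\le Q(\bb)\le2M\|\bb\|^2$ for all such $\bb$. Properties (V1) and (V2) are immediate.

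\emph{Accuracy of forward selection.} This is the contraction argument of \cite{SSZ,DK}. Fix $j$ and $i\le sL^2$. Let $\mathbf h=\hat\bS\bb_{j,i}$ and $\Delta_{j,i}=Q_{j,i}-Q_{j,i+1}$. The vector $\mathbf h$ vanishes on the features already selected. Changing a single coordinate $l\ne j$ can lower $Q$ by $h_l^2/\hat\Sigma_{ll}$, so
\begin{equation}\label{eq:grad}
\max_{l\ne j}h_l^2\le2M\Delta_{j,i}.
\end{equation}
Let $\bb^\circ$ have $b_j^\circ=1$, at most $s$ other nonzero entries, and ${\bb^\circ}'\bS\bb^\circ=1/\omega_j^{[s]}$. With $\mathbf d=\bb^\circ-\bb_{j,i}$, which has $d_j=0$,
\[
Q_{j,i}-Q(\bb^\circ)=-2\mathbf h'\mathbf d-Q(\mathbf d)\le2\sqrt s\,\max_{l\ne j}|h_l|\,\|\mathbf d\|-\frac{\|\mathbf d\|^2}{2M}\le4M^2s\,\Delta_{j,i}.
\]
It follows that $Q_{j,i+1}-Q(\bb^\circ)\le\{1-1/(4M^2s)\}\{Q_{j,i}-Q(\bb^\circ)\}$. Since $Q_{j,0}\le2M$ and $i_j\ge sL$, we obtain $Q_{j,i_j}\le(1+e_p)/\omega_j^{[s]}+2Me^{-L/(4M^2)}$. Therefore, uniformly in $j$,
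\begin{equation}\label{eq:acc}
v_{jj}^2=1/Q_{j,i_j}\ge\omega_j^{[s]}-o(1).
\end{equation}

\emph{Near orthogonality.} We have $\sum_i\Delta_{j,i}\le2M$ and $\sum_{i=sL}^{sL^2}1/i\ge\log L$. The choice of $i_j$ thus gives $i_j\Delta_{j,i_j}\le2M/\log L$. Suppose that $v_{jk}=v_{kj}=0$ and, by symmetry, that $i_k\le i_j$. Then $\sum_l|v_{kl}|\le\sqrt{2M(i_j+1)}$ and $Q_{j,i_j}\ge1/(2M)$. By \eqref{eq:grad},
\[
|\bv_k'\hat\bS\bv_j|\le\sum_l|v_{kl}|\cdot\max_{l\ne j}|(\hat\bS\bv_j)_l|\le(2M)^{3/2}\sqrt{(i_j+1)\Delta_{j,i_j}}=O\bigl((\log L)^{-1/2}\bigr).
\]
Applying the definition of $\mathcal A$ to $\bv_j\pm\bv_k$ gives $\bv_k'(\hat\bS-\bS)\bv_j=O(e_p)$. This proves (V3).

Conditionally on any $\hat\bS$ in $\mathcal A$, the vectors are thus admissible, with error terms that do not depend on $\hat\bS$. Lemma \ref{lem:ach} and \eqref{eq:acc} give (T\ref{thm:unknown}.1).

For (T\ref{thm:unknown}.2) it suffices to show that $\max_j(\omega_j-\omega_j^{[s]})\to0$. If $s\ge\max_j|N_j|$, the difference is zero. In the other case, fix $\eta>0$ and a polynomial $\mathcal P$ with $|\mathcal P(y)-1/y|\le\eta$ on $[1/M,M]$. Let $\bS_\theta$ be $\bS$ with its entries of absolute value below $\theta$ set to zero. It has $O(\theta^{-h})$ nonzero entries per row, and $\|\bS_\theta-\bS\|=O(\theta^{1-h})$. For a small fixed $\theta$ we get $\|\mathcal P(\bS_\theta)-\bO\|\le2\eta$. The $j$th column $\bb$ of $\mathcal P(\bS_\theta)$ has boundedly many nonzero entries. Hence, for large $s$,
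\[
\omega_j^{[s]}\ge b_j^2/\bb'\bS\bb\ge\omega_j-O(\eta),
\]
and we let $\eta\to0$.

In the setting of (T\ref{thm:unknown}.3) the vectors are therefore efficient on $\mathcal A$. Condition on a value of $\hat\bS$ in $\mathcal A$ for which the sets $N_j$ are recovered. The proof of (T\ref{thm:mean}.1) applies with $\bZ^{(1)}$ in place of $\bZ$, since $\tau_1\sim\tau$. The remaining event has probability $O(1/p)$ and adds only $O(1)$ to \eqref{eq:FP}. \qed

\pf{Theorem \ref{thm:window}}
Let $\alpha=\sqrt{1-\beta}$, $a=\tau\sqrt\omega$ and $t_y=\bar\Phi^{-1}(y/p)$. Then $a/\Lambda\to u:=1-\alpha=g(1)$. For fixed $y>0$, the normal tail asymptotics give $t_y=t_1-(\log y+o(1))/\Lambda$ and $t_y-a\sim\alpha\Lambda$. Hence
\begin{equation}\label{eq:intens}
p\bar\Phi(t_y)=y,\qquad p\epsilon\bar\Phi(t_y-a)\to\lambda y^\alpha .
\end{equation}
Fix $y$, and let $\mathcal E=\{k:U_k>t_y\}$ and $\hat{\mathcal E}=\{k:T_k>t_y\}$. Note that $P(k\in\mathcal E)=O(1/p)$.

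\emph{Step 1: neighboring signals can be ignored.} Let $F_k$ refer to $\bv_k^*$. It is independent of $U_k$, so $\sum_kP(k\in\mathcal E,F_k)=O(D\epsilon)\to0$. Lemma \ref{lem:int} with $x=1$ gives $\sum_kP(k\in\hat{\mathcal E},F_k)\to0$. By \eqref{eq:TU}, with high probability $\hat{\mathcal E}=\mathcal E$ and $T_k=U_k$ on this set.

\emph{Step 2: comparison with independent features.} Partition $(t_y,\infty)\times\{0,1\}$ into finitely many Borel cells. Apply (F2) to the indicators that $(U_k,I_k)$ falls in a given cell. The pair $(U_k,I_k)$ is independent of $\{(U_l,I_l):l\notin N_k\}$, and different cells for the same $k$ are exclusive. So $b_1=O(D/p)$. Since $U_k$ is independent of $I_l$ for $l\ne k$,
\[
b_2=\sum_k\sum_{l\in N_k\setminus\{k\}}P(k,l\in\mathcal E)\le O(D\epsilon)+\sum_k\sum_{l\in N_k\setminus\{k\}}P(\xi_k+\xi_l>2t_y).
\]
Each term of the last sum is at most $p^{-2/(1+R_{kl})+o(1)}$. The pairs with $R_{kl}\le\gamma/4$ contribute at most $pD\,p^{-2+\gamma/2+o(1)}\to0$. By \eqref{eq:R} there are $O(p)$ other pairs, each contributing at most $p^{-2/(2-M^{-2})+o(1)}$. Thus $b_1+b_2\to0$, uniformly over partitions.

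The same bound holds, with the same Poisson variables, in the \emph{independent model}, where $\bR$ is replaced by $\Id$. Refining the partition shows that the laws of $\{(k,U_k,I_k):k\in\mathcal E\}$ in the two models are at total variation distance $o(1)$.

In the independent model, the ordering of the features by $U_k$ is a uniform random permutation, independent of the ordered values. By \eqref{eq:intens}, the numbers $p\bar\Phi(U_k)$ for $I_k=0$ and for $I_k=1$ converge to independent Poisson processes with mean functions $y\mapsto y$ and $y\mapsto\lambda y^\alpha$. The $K$th point of the first process has the Gamma$(K,1)$ law. The top $K$ features contain a signal exactly when the second process has an earlier point. The probability of this event therefore tends to $\Psi_K(\lambda)$.

\emph{Step 3: proof of (T\ref{thm:window}.1).} Report a feature $j$ such that $N_j$ contains the $K$ features with the largest $T_k$, if there is one. By Steps 1 and 2 and $\pi_p(K)\to1$, this rule succeeds with probability at least $\Psi_K(\lambda)-P(|\mathcal E|<K)-o(1)$. Let $p\to\infty$ and then $y\to\infty$.

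\emph{Step 4: proof of (T\ref{thm:window}.2), large statistics.} Let $G$ be the event that no two members of $\hat{\mathcal E}$ are neighbors and that no $N_j$ contains $K+1$ of them. This event is determined by the data. In the independent model $\mathcal E$ is uniform given its size, which is $O_P(1)$. Steps 1 and 2, with $D/p\to0$ and $\pi_p(K+1)\to0$, thus give $P(G)\to1$.

Condition on the data, the rule $\hat\jmath$ and $(I_l)_{l\notin\hat{\mathcal E}}$, and suppose that $G$ holds. Then $U_k$ and $q_k$ are determined for $k\in\hat{\mathcal E}$. By \eqref{eq:post}, the $I_k$ with $k\in\hat{\mathcal E}$ are independent Bernoulli$(q_k)$ variables. Moreover, $q_k$ is the same increasing function of $U_k$ for every $k$. The set $N_{\hat\jmath}\cap\hat{\mathcal E}$ has at most $K$ members. So it is no more likely to contain a signal than the set of the $\min(K,|\hat{\mathcal E}|)$ members of $\hat{\mathcal E}$ with the largest $U_k$. Taking expectations and using Steps 1 and 2 again,
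\begin{equation}\label{eq:big}
P(N_{\hat\jmath}\text{ contains a signal with }U_k>t_y)\le\Psi_K(\lambda)+o(1).
\end{equation}

\emph{Step 5: proof of (T\ref{thm:window}.2), small statistics.} By \eqref{eq:tower},
\begin{equation}\label{eq:rest}
P(N_{\hat\jmath}\text{ contains a signal with }U_k\le t_y)\le E\max_j\sum_{k\in N_j}q_k\one\{U_k\le t_y\}.
\end{equation}
Let $\eta=\min(\alpha,\gamma)/4$ and $t'=(1-\eta)\Lambda$. Since $2u-u^2=\beta$, \eqref{eq:q} shows that $U_k\le t'$ implies $q_k\le p^{-2u\eta+o(1)}$. By Lemma \ref{lem:conc} with $b=p^{-\min(u\eta,\kappa/2)}$ and $c=\kappa/2$, these terms contribute $o(1)$ to \eqref{eq:rest}.

For the other terms, $P(U_k>t')\le p^{-(1-\eta)^2}+\epsilon p^{-(\alpha-\eta)^2+o(1)}\le p^{-1+2\eta+o(1)}$. Lemma \ref{lem:conc} with $f_k=\one\{U_k>t'\}$, $b=1$ and $c=\gamma/3$ gives
\[
E\max_j|\{k\in N_j:U_k>t'\}|\le15M^2/\gamma+o(1).
\]
Finally, by \eqref{eq:intens}, $U_k\le t_y$ implies
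\[
q_k\le\frac{\epsilon}{1-\epsilon}\,\frac{\phi(t_y-a)}{\phi(t_y)}\sim\frac{\epsilon(t_y-a)\bar\Phi(t_y-a)}{t_y\bar\Phi(t_y)}\to\alpha\lambda y^{\alpha-1}.
\]
Adding \eqref{eq:big} and \eqref{eq:rest} gives $\limsup V_p\le\Psi_K(\lambda)+15M^2\lambda y^{\alpha-1}/\gamma$. Let $y\to\infty$.

\emph{Step 6: proof of (T\ref{thm:window}.3).} We always have $\pi_p(1)=1$ and $\pi_p(K+1)\le p(D/p)^{K+1}$. The latter tends to zero for $K=\lfloor1/\gamma\rfloor$. For block diagonal matrices $\pi_p(2)\le D/p\to0$.

Now suppose that $K\gamma<1$, and join each pair of features independently with probability $p^{-\gamma}/2$. With high probability all degrees are at most $D-1$. The probability that some set of $K$ features has no common neighbor is at most $p^K\exp\{-(p-K)(p^{-\gamma}/2)^K\}\to0$. Fix a graph with both properties, and let $\mathbf A$ be its adjacency matrix. Then $\bO=\omega\{\Id+\mathbf A/(2D)\}$ satisfies the assumptions and has $\pi_p(K)=1$. \qed

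\pf{Theorem \ref{thm:screen}}
By (A2) and (A4), $E|S_0|=\sum_j\{1-(1-\epsilon)^{|N_j|}\}\asymp pD\epsilon=p^{1-\kappa}$.

For (T\ref{thm:screen}.1), take $\hat S=\bigcup\{N_k:k\in H,\ T_k>a_k-\sqrt\Lambda\}$. A signal $k\in H$ is missed only if it has a neighboring signal or $\xi_k\le-\sqrt\Lambda$. Hence
\[
E|S_0\setminus\hat S|\le D\epsilon\bigl\{p-|H|+pD\epsilon+p\bar\Phi(\sqrt\Lambda)\bigr\}=o(pD\epsilon).
\]
Fix $\eta\in(0,1)$ and let $B=\lceil1/\kappa\rceil$. Outside an event of probability $O(\epsilon)$, the set $N_k$ contains at most $B$ signals, and none of the boundedly many $l$ with $|R_{kl}|>\eta$ is a signal. In that case $T_k\le\xi_k+B\eta\max_la_l$. As $\eta$ is arbitrary, $P(T_k>a_k-\sqrt\Lambda)\le p^{-\min(r\omega,\beta)+o(1)}$ uniformly over $k\in H$. Multiplying by $pD$, and using also $|\hat S|\le p$, gives $E|\hat S|\le p^{\nu+o(1)}$.

For (T\ref{thm:screen}.2), if $r\omega\ge\beta$ then $\nu=1-\kappa$ and the claim is immediate. Otherwise we may assume that $c<\min(\kappa,\beta-r\omega)$. Put
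\[
b=p^{1-\kappa-\nu+c/2}=p^{\max(-\kappa,\,r\omega-\beta)+c/2}.
\]
By \eqref{eq:q}, a signal has $q_k>b$ only if $a_k\xi_k>(c/2-o(1))\log p$. The probability of this tends to zero uniformly in $k$. Then \eqref{eq:m2} gives $E|\hat S\cap S_0|\le o(pD\epsilon)+O(p^{1-\kappa-c/2})=o(E|S_0|)$. \qed

\pf{Theorem \ref{thm:nospec}}
Let $u=\sqrt{r\omega}$ and $\alpha=\sqrt{1-\beta}$, and note that $\alpha<\sqrt\gamma$ by (A2). For any $\eta>0$, with high probability every signal has $\xi_k\le(\alpha+\eta)\Lambda$, and hence $q_k\le b:=2p^{-\beta+u^2+2u(\alpha+\eta)}$. Inequality \eqref{eq:basic} does not use (A1), and
\[
W_{\hat\jmath}\le Db=2p^{(u+\alpha)^2-\gamma+2u\eta}.
\]
If $r<d_0$, this tends to zero for small $\eta$, so $V_p\to0$.

For the second claim, split the features into blocks of sizes between $D/3$ and $D$. Let $\Omega_{jj}=\omega$, let $\Omega_{jk}=\omega(1-1/p)$ for distinct features in the same block, and let all other entries be zero. Sum $\bO\bZ$ over each block and scale the sum to unit variance given $\bI$. Given $\bI$, these statistics are independent and normal. Their mean is zero for a block with no signal, and at least $(u-o(1))\Lambda$ otherwise. There are $O(p^\gamma)$ blocks, and with high probability the number containing a signal is of order $p^{1-\beta}$. So with high probability the largest statistic among blocks with a signal is at least $(u+\alpha-o(1))\Lambda$, while the largest among the others is at most $(\sqrt\gamma+o(1))\Lambda$. If $r>d_0$, any member of the block with the largest statistic therefore lies in $S_0$ with high probability. \qed

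\begin{thebibliography}{99}\small
\bibitem{ACR} Abraham, K., Castillo, I. and Roquain, E. (2021). Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601.
\bibitem{AGG} Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} \textbf{17} 9--25.
\bibitem{BL} Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} \textbf{36} 2577--2604.
\bibitem{CLX} Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} \textbf{76} 349--372.
\bibitem{CS} Cai, T. T. and Sun, W. (2017). Optimal screening and discovery of sparse signals with applications to multistage high throughput studies. \emph{J. R. Stat. Soc. B} \textbf{79} 197--223.
\bibitem{CZ} Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{J. R. Stat. Soc. B} \textbf{81} 675--705.
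\bibitem{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} \textbf{280} 643--689.
\bibitem{DK} Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{Proc. 28th International Conference on Machine Learning}.
\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} \textbf{I} 317--366. North-Holland.
\bibitem{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32} 962--994.
\bibitem{FJY} Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. \emph{Ann. Statist.} \textbf{41} 2537--2571.
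\bibitem{GRW} Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. \emph{Biometrika} \textbf{93} 509--524.
\bibitem{HJ} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} \textbf{38} 1686--1732.
\bibitem{JJ} Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.} \textbf{40} 73--103.
\bibitem{Jin} Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci. USA} \textbf{106} 8859--8864.
\bibitem{KL} Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. \emph{IEEE Trans. Inform. Theory} \textbf{61} 1063--1083.
\bibitem{LZ} Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.
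\bibitem{Li} Li, Y., Hong, H., Kang, J., He, K., Zhu, J. and Li, Y. (2016). Classification with ultrahigh-dimensional features. arXiv:1611.01541.
\bibitem{SSZ} Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} \textbf{20} 2807--2832.
\bibitem{WR} Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.} \textbf{37} 2178--2201.
\end{thebibliography}

\end{document}
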